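\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\CSP}{\mathrm{CSP}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title{Between Horn and full first-order:\\
promise lower bounds in algebraic constraint satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodirsky, Jonsson, and von Oertzen showed that the constraint satisfaction
problem of a first-order expansion of $(\Q;+)$ is NP-hard unless all relations
are Horn or all non-empty relations contain the zero tuple. We determine how
far this lower bound extends when addition is kept exact and every other
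relation $R$ is relaxed to a first-order definable relation $S\supseteq R$.
The resulting promise problem is in P if every $S$ contains the zero tuple or
if a Horn relation fits between every $R$ and its relaxation. It is NP-hard in
all other cases.

The underlying definability dichotomy does not extend. When Horn clauses may be
used freely, the pairs $(R,S)$ form an infinite chain of levels, with full
first-order at one end and Horn at the other. Under the strong exponential time
hypothesis, no algorithm handles Horn clauses together with $k$ constraints of
level $s$ in time $c^k$ times a polynomial if $c<1+1/s$. On every finite level
there is a pair for which this constant is optimal.

We also prove a P versus NP-hard dichotomy for all promise templates that are
definable in $(\Q;+,<,1)$ or in $(\Z;+,<,1)$ and keep the relation $x-y+z=w$
exact.
\end{abstract}

\section{Introduction}

A constraint satisfaction problem (CSP) asks whether a set of variables can be
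given values so that a list of constraints is satisfied. The constraints come
from a fixed structure, the template, and one would like to read off the
complexity of the problem from that structure. For finite templates this is
possible: the problem is in P or NP-complete~\cite{Bulatov,Zhuk}. Dichotomies
are also known for several classes of infinite templates that contain addition.
Bodirsky, Jonsson, and von Oertzen~\cite{BJO} treated the first-order
expansions of $(\Q;+)$ and of its affine variant. They proved that such an
expansion is Horn, or is satisfied by the zero assignment, or primitively
positively defines \emph{every} first-order definable relation. Complexity
classifications followed for the semilinear expansions of
$(\Q;+)$~\cite{BJO2,JT} and for the expansions of $(\Z;+)$ that are definable
in $(\Z;+,1)$~\cite{BMMM}.

A hardness result of this kind leaves open whether the problem becomes easy
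when we accept weaker solutions. Promise CSPs~\cite{AGH,BG,BBKO} make the
question precise. Each constraint has a strict form $R$ and a relaxed form $S$,
and we must tell instances that are strictly satisfiable from instances that
are unsatisfiable even in the relaxed sense. This can be easy although both
associated CSPs are NP-hard. Larrauri, Mottet, and \v Zivn\'y~\cite{LMZ},
extending~\cite{LZ}, classified the promise problems for expansions of monoids
when the strict monoid is finitely generated and the relaxed one is finite.
Banakh and Kozik~\cite{BK} classified the Boolean promise problems whose
polymorphisms are linear threshold functions. For infinite relaxed templates
there are sufficient conditions for tractability~\cite{VZ}, but we know of no
earlier classification over a numeric domain.

In this article, we ask how much of~\cite{BJO} survives when the constraints
other than addition are relaxed. For first-order expansions of $(\Q;+)$ the
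answer has three parts.

The \emph{lower bound} survives as far as it possibly can. The promise problem
is NP-hard unless the zero assignment satisfies all relaxed constraints, or a
Horn relation lies between each strict relation and its relaxation
(Theorem~\ref{thm:q}). The same holds for the affine variant.

The \emph{definability dichotomy} does not survive. We attach to each pair
$R\subseteq S$ an index in $\{1,2,\dots,\infty\}$. With the help of Horn
clauses, one pair defines another if and only if its index is not larger, and
all indices occur (Theorem~\ref{thm:chain}). The dichotomy of~\cite{BJO}
reflects the fact that only $1$ and $\infty$ occur when $R=S$. A pair of any
other index does not define a single non-Horn relation exactly, so the gadgets
of~\cite{BJO} are not available for proving its hardness.

The index also has a \emph{quantitative} meaning. Consider instances made of
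arbitrary Horn clauses and $k$ constraints from a pair of index $s$. Under the
strong exponential time hypothesis (SETH) they cannot be solved in time $c^k$
times a polynomial for any $c<1+1/s$. For a suitable pair of index $s$, every
$c>1+1/s$ is achievable (Theorem~\ref{thm:seth}).

Our method for the complexity classification is not tied to $(\Q;+)$. It gives
a dichotomy for all promise templates definable in $(\Q;+,<,1)$ or in
Presburger arithmetic $(\Z;+,<,1)$, provided that $x-y+z=w$ is an exact
constraint (Theorem~\ref{thm:semilinear}). This includes the P versus NP-hard
statements of~\cite{BJO,JT,BMMM}. In the presence of an order a new phenomenon
appears: we construct a tractable promise problem for which every semilinear
template between the strict and the relaxed one has an NP-hard CSP
(Proposition~\ref{prop:nosandwich}).

The article has the following structure. Section~\ref{sect:prelim} fixes the
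terminology and introduces spread operations. Section~\ref{sect:tract} shows
that they yield an algorithm, and Section~\ref{sect:hard} that their absence
yields hardness. The results for $(\Q;+)$ are in Section~\ref{sect:q}, and
those for ordered structures are in Section~\ref{sect:order}. We close with
open questions in Section~\ref{sect:conc}.

\section{Preliminaries}\label{sect:prelim}

All templates have a finite relational signature. A \emph{promise template} is
a pair $(\Gamma,\Delta)$ of structures with the same signature such that
$\Gamma$ has a homomorphism to $\Delta$. An instance of $\PCSP(\Gamma,\Delta)$
is a conjunction $\Phi$ of atomic formulas, called \emph{constraints}; we
remove equalities by identifying variables. An algorithm must accept $\Phi$ if
it is satisfiable in $\Gamma$ and reject $\Phi$ if it is unsatisfiable in
$\Delta$. Thus $\CSP(\Gamma)=\PCSP(\Gamma,\Gamma)$. We assume throughout that
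the relations of $\Gamma$ are non-empty, since an instance that uses an empty
relation can be rejected at once.

Let $D$ be $\Q$ or $\Z$, and let $F=\{(x,y,z,w)\in D^4 \mid x-y+z=w\}$. A
promise template is \emph{affine} if it has the form
\[ \Gamma=(D;F,R_1,\dots,R_n), \qquad \Delta=(D;F,S_1,\dots,S_n). \]
We write $+$ for the relation $x+y=z$. If both structures contain $+$, then the
formula $\exists v\,(x+z=v\wedge y+w=v)$ defines $F$ in both. Adding $F$
therefore does not change the complexity, and we regard such templates as
affine.

A relation is \emph{semilinear} if it is first-order definable in $(D;+,<,1)$,
and a template is semilinear if all its relations are. By quantifier
elimination, a semilinear relation is a Boolean combination of conditions
$u\cdot y<\beta$ and $u\cdot y=\beta$ with integer $u,\beta$ and, if $D=\Z$, of
congruences. For a semilinear template we fix such definitions for all
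relations of $\Delta$, including $F$. We let $N\geq 1$ be a common multiple of
the moduli in these definitions, with $N=1$ if $D=\Q$.

\paragraph{Example.} For $s\ge1$ let
\begin{align*}
A_s&=\{x\in\Q^{s+1}\mid \text{exactly one entry of $x$ is non-zero}\},\\
B_s&=\{x\in\Q^{s+1}\mid \text{$x$ has a zero entry and a non-zero entry}\}.
\end{align*}
An instance of $\PCSP((\Q;+,A_s),(\Q;+,B_s))$ is a homogeneous linear system
with some distinguished groups of $s+1$ variables. A strict solution uses only
one variable in each group, while a relaxed solution may use all but one.
Theorem~\ref{thm:q} will show that this problem is NP-hard for every $s$.

\medskip

We exhaust $D$ by the finite arithmetic progressions
\[ X_m=\{-m,\dots,m\}\ \ (D=\Z), \qquad
   X_m=\{j/m! \mid j\in\Z,\ |j|\le m\cdot m!\}\ \ (D=\Q). \]
Let $\one$ denote a tuple of ones. An \emph{$m$-operation} of an affine
template is a pair $(c;a)\in D\times D^n$, for any $n\geq 1$, such that
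\[ c\one+a_1p_1+\dots+a_np_n\in S \]
whenever $R$ is a relation of $\Gamma$, $S$ is the corresponding relation of
$\Delta$, and $p_1,\dots,p_n\in R$ have all their entries in $X_m$. We write
\[ \lambda=\sum_i a_i,\qquad \|a\|=\sum_i|a_i|,\qquad \mu=\max_i|a_i|. \]
An $m$-operation is \emph{$m$-spread} if
\begin{itemize}
\item[(S1)] $m\mu\le\|a\|$, and
\item[(S2)] in the case $D=\Z$: for every divisor $q$ of $N$ that does not
divide $\lambda$, at least $m$ entries of $a$ are not divisible by $q$.
\end{itemize}
Condition (S1) is the one that Banakh and Kozik~\cite{BK} use for Boolean
threshold functions. Condition (S2) is modelled on the counting of frequent
coordinates for finite groups and monoids in~\cite{LZ,LMZ}.

Our source of NP-hardness is smooth label cover. An instance consists of a
bipartite graph with sides $V$ and $U$, label sets $[n]=\{1,\dots,n\}$ for $V$
and $[n']$ for $U$, and a map $\pi_e\colon[n]\to[n']$ for every edge $e$. A
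labelling satisfies $e=(v,u)$ if $\pi_e$ sends the label of $v$ to the label of
$u$. The instance is \emph{$\gamma$-smooth} if, for all $v\in V$ and all
$i\ne j$ in $[n]$, at most a fraction $\gamma$ of the edges $e$ at $v$ have
$\pi_e(i)=\pi_e(j)$.

\begin{theorem}[Khot~\cite{Khot}; see also~\cite{FGRW}]\label{thm:slc}
For all $\gamma,\zeta>0$ there are $n,n'$ such that it is NP-hard to
distinguish $\gamma$-smooth instances in which all edges can be satisfied from
$\gamma$-smooth instances in which no labelling satisfies more than a fraction
$\zeta$ of the edges.
\end{theorem}

\section{Tractability}\label{sect:tract}

\begin{proposition}\label{prop:tract}
Let $(\Gamma,\Delta)$ be an affine semilinear template that has an $m$-spread
operation for every $m$. Then $\PCSP(\Gamma,\Delta)$ is in P.
\end{proposition}

The algorithm combines two known ideas: the propagation of affine hulls
from~\cite{JT}, and the use of a linear program followed by a system of
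Diophantine equations from~\cite{BGWZ}. Its analysis needs the following lemma.

\begin{lemma}\label{lem:split}
Let $(c;a)$ be $m$-spread, where $m\ge lN^2$. Let $\tau_1,\dots,\tau_l$ be real
numbers with $\sum\tau_j=\lambda$ and $\sum|\tau_j|\le\|a\|$, and let
$k_1,\dots,k_l$ be integers with sum $1$. Then the entries of $a$ can be
divided into $l$ possibly empty parts whose sums $b_1,\dots,b_l$ satisfy
$|b_j-\tau_j|\le(2+lN^2)\mu$ and, if $D=\Z$, also
$b_j\equiv\lambda k_j\pmod N$.
\end{lemma}

\begin{proof}
Let $a^+$ and $-a^-$ be the sums of the positive and of the negative entries of
$a$. The assumptions allow us to write $\tau_j=\tau_j^+-\tau_j^-$ with
$\tau_j^\pm\ge0$ and $\sum_j\tau_j^\pm=a^\pm$. Run through the positive
entries, and end the $j$-th part as soon as the running total reaches
$\tau_1^++\dots+\tau_j^+$. Treat the negative entries in the same way, and
place zero entries anywhere. Now the $j$-th sum is within $2\mu$ of $\tau_j$,
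which settles the case $D=\Q$.

Let $D=\Z$. Call a residue class modulo $N$ \emph{frequent} if it contains at
least $lN$ entries of $a$. The frequent classes generate a subgroup $q\Z/N\Z$,
where $q$ divides $N$. Fewer than $lN^2\le m$ entries lie outside this
subgroup, so $q$ divides $\lambda$ by (S2). Remove from their parts all entries
of the non-frequent classes, and $lN$ entries of each frequent class. All part
sums are now divisible by $q$. For $j=2,\dots,l$ we can therefore bring the
$j$-th sum to $\lambda k_j$ modulo $N$ by adding fewer than $N$ removed entries
from each frequent class. The remaining removed entries go to the first part,
whose sum is then congruent to $\lambda k_1$. At most $lN^2$ entries have
moved.
\end{proof}

For a constraint $C$ of an instance $\Phi$, let $R_C$ and $S_C$ be its
relations in $\Gamma$ and $\Delta$. For an assignment $x$, let $x_C$ be the
tuple of values of the arguments of $C$. A \emph{form} is a pair $(C,u)$ such
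that the vector $u$ occurs in a condition $u\cdot y<\beta$ or $u\cdot y=\beta$
of the definition of $S_C$. Its value at $x$ is $u\cdot x_C$.

If $\Phi$ is satisfiable in $\Gamma$, then it has a solution of polynomial bit
size. Indeed, choosing a satisfied disjunct in every constraint leaves a system
of linear inequalities over $\Q$ or $\Z$, and such systems have small
solutions~\cite[Chapters 10 and 17]{Schrijver}. Let $B$ be a polynomial bound
on the bit size of the values of the forms at such a solution.

The algorithm is shown in Figure~\ref{fig:alg}. It has two versions: $\hull$ is
either the closed convex hull or the affine hull, taken over $\Q$.

\begin{figure}[ht]
\centering\small
\fbox{\begin{tabular}{l}
Solve($\Phi$)\\
// Initially no form is pinned.\\
Loop\\
\quad For each $C$, let $R'_C$ be the set of $p\in R_C$ such that\\
\qquad $u\cdot p=v$ whenever $(C,u)$ is pinned to $v$.\\
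\quad Let $K$ be the set of rational $x$ with $x_C\in\hull(R'_C)$ for all $C$.\\
\quad If $K$ is empty, \emph{reject}.\\
\quad If no unpinned form is constant on $K$, leave the loop.\\
\quad Choose an unpinned form with a constant value $v$ on $K$.\\
\quad If $v$ has more than $B$ bits, \emph{reject}; otherwise pin the form to $v$.\\
If $D=\Q$, \emph{accept}.\\
If $D=\Z$, \emph{accept} if and only if some integer $x$ gives all pinned forms\\
\quad their values and has every $x_C$ congruent modulo $N$ to an integer\\
\quad affine combination of tuples from $R'_C$.
\end{tabular}}
\caption{An algorithm for affine semilinear templates with spread operations.}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Proposition~\ref{prop:tract}]
We first show that both versions run in polynomial time and accept all
instances that are satisfiable in $\Gamma$. We then show that one version
accepts only instances that are satisfiable in $\Delta$.

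Every round but the last pins a new form, so there are linearly many rounds.
The set $R'_C$ arises from a fixed semilinear relation by adding a bounded
number of equations of size $O(B)$. Hence its closed convex hull is a
polyhedron that can be described by inequalities each of polynomial
size~\cite[Chapters 10 and 17]{Schrijver}. Linear functions can be optimised
over it in polynomial time: by linear programming if $D=\Q$, and by Lenstra's
algorithm~\cite{Lenstra} if $D=\Z$, since the arity is fixed. By the
equivalence of optimisation and separation~\cite{GLS}, we can separate over
this polyhedron and compute its affine hull. We can therefore optimise over
$K$, which suffices for the tests in the loop. Lenstra's algorithm also finds
the residues modulo $N$ that occur in $R'_C$. The final test is then a system
of linear Diophantine equations.

By induction on the rounds, every solution in $\Gamma$ lies in $K$ and gives
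the pinned forms their values. If there is such a solution, then there is a
small one, so no value is rejected for its size. The solution also passes the
final test. Thus $\Phi$ is accepted.

\medskip\noindent\emph{Choice of the version.}
Take an $m$-spread operation $(c;a)$ for each $m$. We suppress the index $m$;
all limits are for $m\to\infty$. If $a=0$ for infinitely many $m$, then some
constant assignment satisfies every instance in $\Delta$, and there is nothing
to prove. Otherwise we pass to a subsequence on which $a\neq0$ and one of the
following holds.
\begin{enumerate}
\item $|\lambda|/\mu\to\infty$. We use the closed convex hull and put
$\rho=\lambda$.
\item $|\lambda|/\mu$ is bounded. We use the affine hull and put
$\rho=\mu\lfloor\sqrt m\rfloor$. Then $\lambda=o(\rho)$, and $\rho=o(\|a\|)$ by
(S1).
\end{enumerate}
In both cases $\mu=o(|\rho|)$. In particular $|\rho|\to\infty$ if $D=\Z$. On a
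further subsequence the limit
\[ \theta_{u,\beta}=\lim\frac{\beta-c\,(u\cdot\one)}{\rho}\in[-\infty,\infty] \]
exists for each of the finitely many pairs $u,\beta$ in the definitions of the
relations of $\Delta$.

\medskip\noindent\emph{A candidate solution.}
Suppose that $\Phi$ is accepted, and consider the final sets $K$ and $R'_C$.
Let $x$ be a point of $K$ if $D=\Q$, and the point from the final test if
$D=\Z$. Let $L$ be the rational linear space on which all pinned forms vanish.

Choose $z\in K$ in case 1 and $z\in K-K$ in case 2, such that
$u\cdot z_C\ne\theta_{u,\beta}$ for all unpinned forms $(C,u)$ and all relevant
$\beta$. This is possible because $K$ and $K-K$ are convex and no unpinned form
is constant on them. The vector $\lambda(z-x)$ in case 1, and the vector
$\rho z$ in case 2, lies in $L$. If $D=\Q$, let $w$ be this vector. If $D=\Z$,
let $w$ be a nearest point of $L$ whose entries are integers divisible by $N$;
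these points form a lattice that spans $L$, so the error is bounded
independently of $m$. Put
\[ y=c\one+\lambda x+w. \]
This is an assignment with values in $D$, and $y=c\one+\rho z+o(|\rho|)$. We
claim that $y$ is a solution in $\Delta$ for large $m$.

\medskip\noindent\emph{Verification.}
Fix a constraint $C$. We choose tuples $p_1,\dots,p_l\in R'_C$ and coefficients
$t_j$ and $k_j$, all independent of $m$. In case 1, the $t_j$ are non-negative
with sum $1$, and $z'=\sum t_jp_j$ is so close to $z_C$ that $u\cdot z'$ and
$u\cdot z_C$ lie strictly on the same side of $\theta_{u,\beta}$, for all
unpinned $(C,u)$ and all relevant $\beta$. In case 2, the $t_j$ have sum $0$
and $z'=\sum t_jp_j$ equals $z_C$. The $k_j$ are integers with sum $1$; if
$D=\Z$ we require $x_C\equiv\sum k_jp_j\pmod N$. One list of tuples serves both
purposes, since coefficients may be zero.

For large $m$, Lemma~\ref{lem:split} applies to $\tau=\rho t$ in case 1, and to
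$\tau=\rho t+(\lambda,0,\dots,0)$ in case 2. It gives part sums
$b_j=\rho t_j+o(|\rho|)$ with $\sum b_j=\lambda$. Once the entries of the $p_j$
lie in $X_m$, the definition of an $m$-operation gives
\[ y'=c\one+\sum_j b_jp_j\in S_C . \]
We compare $y'$ with $y_C$.
\begin{itemize}
\item If $(C,u)$ is pinned to $v$, then
$u\cdot y'=c\,(u\cdot\one)+\lambda v=u\cdot y_C$.
\item If $(C,u)$ is unpinned, then $(u\cdot y'-\beta)/\rho$ and
$(u\cdot y_C-\beta)/\rho$ tend to $u\cdot z'-\theta_{u,\beta}$ and
$u\cdot z_C-\theta_{u,\beta}$. These limits are non-zero and have the same
sign.
\item If $D=\Z$, then
$y'\equiv c\one+\lambda\sum k_jp_j\equiv c\one+\lambda x_C\equiv y_C\pmod N$.
\end{itemize}
For large $m$ the two tuples thus satisfy the same atomic conditions in the
definition of $S_C$, and $y_C\in S_C$. There are finitely many constraints, so
the claim follows.
\end{proof}

\section{Hardness}\label{sect:hard}

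The reduction below is the usual long code construction~\cite{BBKO}. The use of
smoothness to keep a large coefficient from being cancelled
follows~\cite{FGRW,BK}.

\begin{proposition}\label{prop:hard}
Let $(\Gamma,\Delta)$ be an affine semilinear template that, for some $m$, has
no $m$-spread operation. Then $\PCSP(\Gamma,\Delta)$ is NP-hard.
\end{proposition}

\begin{proof}
Put $X=X_m$ and $M=(N+2)m$. We reduce from the problem in
Theorem~\ref{thm:slc} with $\gamma=1/(4m)$ and $\zeta=1/(3M^2)$.

For $v\in V$ we introduce a variable $(v,\xi)$ for every $\xi\in X^n$. For
every relation $R$ of $\Gamma$, of arity $r$ say, and all
$p_1,\dots,p_n\in R\cap X^r$, we impose
\[ R\bigl((v,\xi_1),\dots,(v,\xi_r)\bigr), \quad\text{where }
   \xi_j=(p_1[j],\dots,p_n[j]). \]
We do the same for $u\in U$, with $n'$ in place of $n$. For every edge
$e=(v,u)$ and every $\eta\in X^{n'}$, we identify $(u,\eta)$ with
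$(v,\eta\circ\pi_e)$. This takes polynomial time, since $X$, $n$ and $n'$ are
fixed. If a labelling $\sigma$ satisfies all edges, then
$(v,\xi)\mapsto\xi[\sigma(v)]$, for $v\in V\cup U$, is a solution in $\Gamma$.

Conversely, take a solution in $\Delta$, and let $g\colon X^n\to D$ be its
restriction to the variables of a vertex $v$. Let $\varepsilon$ be the step of
the progression $X$, and let $e_i$ be the $i$-th unit vector. The constraints
for $F$ give
\[ g(\xi+\varepsilon e_i)=g(\xi)-g(0)+g(\varepsilon e_i) \]
whenever $\xi$ and $\xi+\varepsilon e_i$ lie in $X^n$. Hence
$g(\xi)=c+\sum a_i\xi[i]$, with coefficients in $D$, and the other constraints
say that $(c;a)$ is an $m$-operation. The same holds at the vertices of $U$. If
$a$ and $b$ are the coefficient vectors at the ends $v$ and $u$ of an edge $e$,
then the identifications give
\[ b_j=\sum_{\pi_e(i)=j}a_i . \]
In particular, $a$ and $b$ have the same sum, and $\|b\|\le\|a\|$.

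To a coefficient vector $a$ we assign a list $I(a)$ of labels. It contains
every $i$ with $a_i\ne0$ and $|a_i|\ge\|a\|/(2m)$. If $D=\Z$, it also contains
the set $\{i \mid q\nmid a_i\}$ for every positive divisor $q$ of $N$ for which
this set has fewer than $m$ elements. Thus $|I(a)|\le M$. We claim that
$\pi_e(I(a))$ meets $I(b)$ for at least half of the edges $e$ at each $v\in V$.

Suppose that $a$ violates (S1), and choose $i$ with $|a_i|>\|a\|/m$. Consider
the sum of $|a_j|$ over all $j\ne i$ with $\pi_e(j)=\pi_e(i)$. By smoothness,
its average over the edges at $v$ is at most $\gamma\|a\|$. For at least half
of these edges it is therefore at most $\|a\|/(2m)$, and then
\[ |b_{\pi_e(i)}|>\|a\|/(2m)\ge\|b\|/(2m). \]
So $i\in I(a)$ and $\pi_e(i)\in I(b)$.

Otherwise $a$ violates (S2) for some $q$, and we may take any edge at $v$.
Since $q$ does not divide the sum of $b$, there is a $j$ with $q\nmid b_j$.
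Every such $j$ is the image of an $i$ with $q\nmid a_i$. There are fewer than
$m$ such $i$, and hence fewer than $m$ such $j$. So $i\in I(a)$ and
$j\in I(b)$, and the claim is proved.

Label every vertex by a uniformly random element of its list, or arbitrarily if
the list is empty. The expected fraction of satisfied edges is at least
$1/(2M^2)>\zeta$.
\end{proof}

\section{The Rational Numbers with Addition}\label{sect:q}

In this section, a \emph{pair} $(R,S)$ consists of relations
$\emptyset\neq R\subseteq S\subseteq\Q^r$ that are first-order definable in
$(\Q;+)$. Such relations are Boolean combinations of homogeneous linear
equations, and they are invariant under multiplication by non-zero rationals. A
\emph{Horn clause} is a disjunction of such equations and their negations in
which at most one equation is not negated. A \emph{Horn relation} is defined by
a conjunction of Horn clauses. Satisfiability of a set of Horn clauses can be
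decided in polynomial time~\cite{JB,BJO}.

We introduce the index in Section~\ref{sect:index} and show in
Section~\ref{sect:def} that it governs definability. The complexity
classification follows in Section~\ref{sect:class}, and the exponential lower
bound in Section~\ref{sect:seth}.

\subsection{The Index of a Pair}\label{sect:index}

Let $\Lambda$ be the set of linear functions in a quantifier-free definition of
$S$. The \emph{pattern} of $x\in\Q^r$ is
$Z(x)=\{\ell\in\Lambda\mid\ell(x)=0\}$, and it determines whether $x\in S$. A
point of a linear subspace $W$ is \emph{generic} for $\Lambda$ if every
$\ell\in\Lambda$ that vanishes at the point vanishes on $W$. Generic points
exist, since $W$ is not a finite union of proper subspaces. If $p_1,\dots,p_s$
span $W$, then all generic points have the pattern
$Z(p_1)\cap\dots\cap Z(p_s)$. We say that $S$ \emph{almost contains} $W$ if
these points lie in $S$. This does not depend on the chosen definition of $S$,
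because a point can be generic for two definitions at once.

The \emph{index} $\ind(R,S)$ is the supremum of all $s$ such that $S$ almost
contains the span of any $s$ tuples from $R$, not necessarily distinct. It is
at least $1$. For instance, $\ind(A_s,B_s)=s$.

A Horn clause that holds at $p_1,\dots,p_s$ also holds at every point of their
span that is generic for the functions in the clause. Indeed, if all negated
equations of the clause are true at such a point, then they are true at each
$p_i$. The clause then has an equation that is not negated, and this equation
holds at each $p_i$ and hence on the span.

\begin{lemma}\label{lem:horn}
A pair $(R,S)$ has infinite index if and only if $R\subseteq H\subseteq S$ for
some Horn relation $H$. A pair $(R,R)$ has index $1$ or $\infty$.
\end{lemma}

\begin{proof}
If $H$ exists, then the index is infinite by the preceding remark. For the
converse, let $\mathcal Z$ consist of all intersections of one or more patterns
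of tuples from $R$. A family of subsets of $\Lambda$ that is closed under
intersection is the set of models of a propositional Horn formula. Hence
$H=\{x\mid Z(x)\in\mathcal Z\}$ is a Horn relation. It contains $R$, and it is
contained in $S$ if the index is infinite. If $\ind(R,R)\ge2$, then the
patterns of $R$ are already closed under intersection, so $H=R$.
\end{proof}

If $\ind(R,S)=s$ is finite, then there are $p_0,\dots,p_s\in R$ such that no
generic point of their span lies in $S$. So there is a finite set $\mathcal H$
of non-zero linear functions on $\Q^{s+1}$ such that
\begin{equation}\label{eq:witness}
x_0p_0+\dots+x_sp_s\in S \quad\Longrightarrow\quad
h(x)=0\ \text{ for some } h\in\mathcal H .
\end{equation}
This span takes the place of the line through two tuples that is used
in~\cite{BJO}.

\subsection{Definability of Pairs}\label{sect:def}

Consider formulas $\phi(x)=\exists y\,\psi(x,y)$, where $\psi$ is a conjunction
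of Horn clauses and of atoms $P(\ell_1,\dots,\ell_r)$ with homogeneous linear
terms $\ell_i$. We say that $(R,S)$ \emph{defines} $(R',S')$ if there is such a
formula with two properties. When $P$ is read as $R$, every tuple of $R'$
satisfies $\phi$. When $P$ is read as $S$, every tuple that satisfies $\phi$
lies in $S'$. This is the promise version of primitive positive
definability~\cite{BG}, with Horn clauses added. It is transitive, by
substitution.

\begin{lemma}\label{lem:down}
Every pair of finite index $s$ defines $(A_s,B_s)$ by a formula with a single
occurrence of $P$.
\end{lemma}

\begin{proof}
Take $p_0,\dots,p_s$ and $\mathcal H$ as in~\eqref{eq:witness}. For each
$h\in\mathcal H$ choose a variable $x_{i(h)}$ with a non-zero coefficient in
$h$. The formula is
\[ P(x_0p_0+\dots+x_sp_s)\ \wedge\ \bigvee_{i=0}^s x_i\ne0\ \wedge\
   \bigwedge_{h\in\mathcal H}\bigl(h(x)=0\rightarrow x_{i(h)}=0\bigr). \]
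Let $x\in A_s$. The argument of $P$ is a non-zero multiple of some $p_i$, so it
lies in $R$. If $x_{i(h)}\ne0$, then all other entries vanish and $h(x)\ne0$.
Thus $x$ satisfies the formula. Conversely, let $x$ satisfy the formula with
$P$ read as $S$. Then $x\neq0$. By~\eqref{eq:witness} some $h(x)$ is zero, so
$x_{i(h)}=0$. Hence $x\in B_s$.
\end{proof}

\begin{lemma}\label{lem:up}
The pair $(A_s,B_s)$ defines every pair $(R,S)$ of index at least $s$.
\end{lemma}

\begin{proof}
Let $Z_1,\dots,Z_n$ be the patterns of the tuples of $R$. We use quantified
variables $y_1,\dots,y_n$ and the clause $\bigvee_j y_j\ne0$. For each
$\ell\in\Lambda$ we add the Horn clauses that express
\[ \ell(x)=0\ \leftrightarrow\bigwedge_{j:\ \ell\notin Z_j}y_j=0 . \]
Together they say that $Z(x)$ is the intersection of the $Z_j$ with $y_j\ne0$.
Finally, for every partition of $[n]$ into non-empty sets $J_0,\dots,J_s$, we
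add new quantified variables $z_0,\dots,z_s$, the atom $P(z_0,\dots,z_s)$, and
the clauses $z_i=0\rightarrow y_j=0$ for $j\in J_i$.

Suppose that $x\in R$ has pattern $Z_j$. Let $y$ be the $j$-th unit vector, and
let each $z$ be the unit vector for the part that contains $j$. This satisfies
the formula with $P$ read as $A_s$.

Now read $P$ as $B_s$. If $s+1$ entries of $y$ were non-zero, then a partition
that separates them would force all of $z_0,\dots,z_s$ to be non-zero, which is
impossible. So $Z(x)$ is an intersection of at least one and at most $s$
patterns of tuples from $R$. Since the index is at least $s$, we get $x\in S$.
\end{proof}

\begin{theorem}\label{thm:chain}
A pair $(R,S)$ defines a pair $(R',S')$ if and only if
$\ind(R,S)\le\ind(R',S')$. Up to mutual definability, the pairs therefore form
a chain of order type $\omega+1$.
\end{theorem}

\begin{proof}
If the inequality holds, then we use Lemma~\ref{lem:horn} when $\ind(R',S')$ is
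infinite, and Lemmas~\ref{lem:down} and~\ref{lem:up} when it is finite.

Conversely, suppose that $\exists y\,\psi(x,y)$ defines $(R',S')$. Let
$s\le\ind(R,S)$ be finite, and let $p_1,\dots,p_s\in R'$. Choose $q_i$ such
that $\psi(p_i,q_i)$ holds with $P$ read as $R$. Let $(x,y)$ be a point in the
span of the $(p_i,q_i)$ that is generic for all linear functions involved:
those in the Horn clauses, those of $S$ applied to the arguments of the
$P$-atoms, and those of $S'$ applied to $x$. This point satisfies the Horn
clauses. The argument of each $P$-atom is a generic point in the span of $s$
tuples from $R$, so it lies in $S$. Hence $x\in S'$. As $x$ is generic in the
span of the $p_i$, we conclude that $\ind(R',S')\ge s$.

The pairs $(A_s,B_s)$ and $(\Q,\Q)$ show that all indices occur.
\end{proof}

In particular, a pair of index $1$ defines $(R',R')$ for every non-empty
first-order definable $R'$, while a pair of larger index does so only when $R'$
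is Horn.

\subsection{Classification Result}\label{sect:class}

\begin{theorem}\label{thm:q}
Let $(\Gamma,\Delta)$ be a promise template in which both structures are
first-order expansions of $(\Q;+)$, or both are first-order expansions of
$(\Q;F)$. Let $R_1,\dots,R_n$ and $S_1,\dots,S_n$ be the added relations. Then
$\PCSP(\Gamma,\Delta)$ is in P if
\begin{itemize}
\item every $S_i$ contains $(0,\dots,0)$, or
\item for every $i$ there is a Horn relation $H_i$ with
$R_i\subseteq H_i\subseteq S_i$.
\end{itemize}
Otherwise $\PCSP(\Gamma,\Delta)$ is NP-hard.
\end{theorem}

\begin{proof}
In the first case we accept every instance. In the second case we solve the
instance with $H_i$ in place of $R_i$. Suppose that neither case applies.

Note that a relation definable in $(\Q;F)$ is definable in $(\Q;+)$ and is
invariant under translations. The homomorphism from $\Gamma$ to $\Delta$ is an
affine map, and it is linear if $+$ is present. It is not constant, since some
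$S_i$ omits the zero tuple. So it is an automorphism of $(\Q;+)$ or of
$(\Q;F)$, respectively, and $R_i\subseteq S_i$ for all $i$. By
Lemma~\ref{lem:horn}, one of these pairs, say $(R,S)$, has a finite index $s$.
Take $p_0,\dots,p_s$ and $\mathcal H$ as in~\eqref{eq:witness}, and put
$M=|\mathcal H|+1$. Choose $m>s$ such that $X_m$ contains the entries of some
tuple from each $R_i$, and the entries of all $tp_j$ with $t\in[M]$.

Let $(c;a)$ be an $m$-operation. We may assume that $c=0$: this is forced by
$(0,0,0)$ if $+$ is present, and otherwise all relations are invariant under
translations. Then $a\ne0$, because some $S_i$ omits the zero tuple.

Suppose that $a$ has $s+1$ non-zero entries. Call them $a_0,\dots,a_s$, and let
$b$ be the sum of the other entries. For $t\in[M]^{s+1}$, apply the operation
to $t_0p_0,\dots,t_sp_s$ in these positions and to $p_0$ in all others.
By~\eqref{eq:witness}, some $h\in\mathcal H$ vanishes at
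$(a_0t_0+b,a_1t_1,\dots,a_st_s)$. For a fixed $h$ this is a non-trivial affine
equation in $t$, which has at most $M^s$ solutions in $[M]^{s+1}$. This
contradicts $|\mathcal H|<M$.

Hence $0<\|a\|\le s\mu<m\mu$. No $m$-operation satisfies (S1), and
Proposition~\ref{prop:hard} applies.
\end{proof}

\subsection{An Exponential Lower Bound}\label{sect:seth}

For a pair $(R,S)$, let $\mathrm{Horn}(R,S)$ be the following problem. The
input $\Phi$ is a conjunction of arbitrary Horn clauses and of $k$ atoms
$P(\ell_1,\dots,\ell_r)$. We must accept if $\Phi$ is satisfiable with $P$ read
as $R$, and reject if it is unsatisfiable with $P$ read as $S$. We use
SETH~\cite{IP} only through the following consequence: there is no
$\varepsilon>0$ for which satisfiability of a CNF formula $\psi$ with $n$
variables can be decided in time $2^{(1-\varepsilon)n}|\psi|^{O(1)}$.

\begin{theorem}\label{thm:seth}
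Let $s\ge1$ be an integer.
\begin{enumerate}
\item Assume SETH. If $(R,S)$ has index $s$ and $c<1+1/s$, then
$\mathrm{Horn}(R,S)$ cannot be solved in time $c^k|\Phi|^{O(1)}$.
\item If $c>1+1/s$, then $\mathrm{Horn}(A_s,B_s)$ can be solved in time
$c^k|\Phi|^{O(1)}$.
\end{enumerate}
\end{theorem}

The case $s=1$ is close to the known lower bound for propositional Horn
backdoors~\cite{Lampis}. For larger $s$, a relaxed solution only excludes one
of $s+1$ possibilities per constraint. We recover enough information by using
list-decodable codes, as in Elias~\cite{Elias}, and perfect hash
families~\cite{FK}.

Put $\rho=1+1/s$ and $\Sigma=\{0,\dots,s\}$. A word $w\in\Sigma^b$
\emph{avoids} $v\in\Sigma^b$ if $w_j\ne v_j$ for all $j$. A random word avoids
a given one with probability $\rho^{-b}$.

\begin{lemma}\label{lem:code}
Let $b$ be sufficiently large and $d=\lfloor b\log_2\rho\rfloor$. There are a
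map $E\colon\{0,1\}^d\to\Sigma^b$ and a set $G$ of at most
$\lceil b\log_2(s+1)\rceil$ maps $\{0,1\}^d\to[b^2]$ such that, for every
$v\in\Sigma^b$, some $g\in G$ is injective on
$L(v)=\{u\mid E(u)\text{ avoids }v\}$.
\end{lemma}

\begin{proof}
Choose $E$ at random. For a fixed $v$, the probability of $|L(v)|\ge b$ is at
most $(2^d\rho^{-b})^b/b!\le1/b!$. Since $(s+1)^b<b!$ for large $b$, we can fix
$E$ with $|L(v)|<b$ for all $v$. A random map to $[b^2]$ fails to be injective
on $L(v)$ with probability less than $1/2$. So $\lceil b\log_2(s+1)\rceil$
independent maps all fail with probability less than $(s+1)^{-b}$, and a union
bound over $v$ gives $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
(1) Lemma~\ref{lem:down} reduces $\mathrm{Horn}(A_s,B_s)$ to
$\mathrm{Horn}(R,S)$ without changing $k$. So suppose that
$\mathrm{Horn}(A_s,B_s)$ can be solved in time $O(c^k|\Phi|^e)$, where
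$1\le c<\rho$ and $e\ge1$. We have $|G|b^2=O(b^3)$ and $2^d>\rho^b/2$ in
Lemma~\ref{lem:code}. We can therefore fix $b$ such that
\[ c^b\,(|G|b^2)^e\le2^{d-1}. \]

Let $\psi$ be a CNF formula with $n$ variables. After adding dummy variables,
we divide the variables into $t=\lceil n/d\rceil$ blocks of size $d$. For
$i\in[t]$ and $j\in[b]$, the instance $\Phi$ has an atom
$P(x^{ij}_0,\dots,x^{ij}_s)$ on new variables, so $k=tb$. We also use
propositions $\mathrm{Out}(i,u)$ for $i\in[t]$ and $u\in\{0,1\}^d$, and
$\mathrm{Fail}(g,h)$ for $g\in G^t$ and $h\in[b^2]^t$. Each of them stands for
an equation $y=0$ with a variable $y$ of its own. The Horn clauses are as
follows.
\begin{itemize}
\item[(a)] For all $i,j,u$, the clause
$x^{ij}_{E(u)_j}=0\rightarrow\mathrm{Out}(i,u)$.
\item[(b)] For all $g,h$ and every clause $C$ of $\psi$, a clause with
conclusion $\mathrm{Fail}(g,h)$. Its premises are all $\mathrm{Out}(i,u)$ such
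that $g_i(u)=h_i$ and assigning $u$ to block $i$ makes a literal of $C$ true.
\item[(c)] For every $g$, the clause $\bigvee_h\neg\mathrm{Fail}(g,h)$.
\end{itemize}

Suppose that $(u_1,\dots,u_t)$ satisfies $\psi$. Let $x^{ij}$ be the unit
vector with its non-zero entry at $E(u_i)_j$. Make $\mathrm{Out}(i,u)$ false
exactly for $u=u_i$, and make $\mathrm{Fail}(g,h)$ false exactly for
$h=(g_1(u_1),\dots,g_t(u_t))$. Then (a) and (c) hold. A clause of type (b) with
a false conclusion has a false premise $\mathrm{Out}(i,u_i)$, because some
block satisfies $C$. So $\Phi$ is satisfiable with $P$ read as $A_s$.

Suppose that $\Phi$ has a solution with $P$ read as $B_s$. For all $i,j$ choose
a position $v^i_j$ at which $x^{ij}$ is zero. By (a), every $u$ for which
$\mathrm{Out}(i,u)$ is false lies in $L(v^i)$. Choose $g_i\in G$ injective on
$L(v^i)$. By (c), there is an $h$ such that $\mathrm{Fail}(g,h)$ is false. For
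each $i$, at most one $u$ has $g_i(u)=h_i$ and $\mathrm{Out}(i,u)$ false. Call
it $u_i$, and choose $u_i$ arbitrarily if there is none. For every clause $C$
of $\psi$, the corresponding clause of type (b) has a false premise, so some
$u_i$ satisfies $C$. Thus $\psi$ is satisfiable.

The instance $\Phi$ can be written down in time $(|G|b^2)^t|\psi|^{O(1)}$.
Hence we decide $\psi$ in time
\[ \bigl(c^b(|G|b^2)^e\bigr)^t\,|\psi|^{O(1)}\le2^{(1-1/d)n}\,|\psi|^{O(1)}, \]
which contradicts SETH.

(2) A random choice and a union bound give a set $V\subseteq\Sigma^b$ of size
at most $\lceil\rho^b\,b\ln(s+1)\rceil$ such that every word avoids some member
of $V$. Fix $b$ such that $|V|\le c^b$. We run through all concatenations $v$
of $\lceil k/b\rceil$ words from $V$. For each of them we replace the $j$-th
atom $P(\ell_0,\dots,\ell_s)$ by $\ell_{v_j}=0\wedge\bigvee_i\ell_i\ne0$, and
we accept if one of the resulting sets of Horn clauses is satisfiable. Each
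replacement implies $B_s$. Conversely, a solution for $A_s$ determines the word
of its non-zero positions. This word avoids the first $k$ letters of some $v$,
and then the solution satisfies the Horn clauses for $v$.
\end{proof}

\section{Affine Structures with Order}\label{sect:order}

We now allow the order and constants, and we allow the integers as a domain.

\subsection{Classification Result}

\begin{theorem}\label{thm:semilinear}
Let $D$ be $\Q$ or $\Z$. Let $\Gamma=(D;F,R_1,\dots,R_n)$ and
$\Delta=(D;F,S_1,\dots,S_n)$ form a promise template whose relations are
first-order definable in $(D;+,<,1)$. Then $\PCSP(\Gamma,\Delta)$ is in P if
the template has an $m$-spread operation for every $m$, and it is NP-hard
otherwise.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:tract} and~\ref{prop:hard}.
\end{proof}

\subsection{A New Tractable Case}

Each tractable problem in Theorem~\ref{thm:q} is explained by a tractable CSP
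from the classification in~\cite{BJO}. The corresponding statement for
semilinear templates is false unless P${}={}$NP. Barto~\cite{Barto} found the
analogous phenomenon for finite templates. Let
\begin{align*}
R&=\{(v,x,vx)\in\Q^3\mid 0<v<1,\ x\in\{0,1\}\},\\
S&=\{(v,x,y)\in\Q^3\mid \neg(0<x<1)\ \wedge\ (0<v<1\rightarrow xy\ge0)\}.
\end{align*}
Then $R\subseteq S$. Both relations are semilinear: $R$ is a union of two
segments, and $xy\ge0$ is a condition on signs.

\begin{proposition}\label{prop:nosandwich}
The problem $\PCSP((\Q;+,\{1\},R),(\Q;+,\{1\},S))$ is in P, but
$\CSP(\Q;+,\{1\},T)$ is NP-hard for every semilinear $T$ with
$R\subseteq T\subseteq S$.
\end{proposition}

\begin{proof}
For all these templates, the relations $+$ and $\{1\}$ require precisely that
an $m$-operation has $c=0$ and $\lambda=1$.

Fix $m$. Choose real numbers $\alpha_1,\dots,\alpha_{2m}$ that are linearly
independent over $\Q$, with $1<|\alpha_i|<2$ and $|\sum\alpha_i|<1$. Put
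$a_i=\lfloor M\alpha_i\rfloor$ and $a_0=1-\sum_{i\ge1}a_i$. For large $M$ this
vector satisfies (S1). Let $(v,x,y)=\sum a_i(v_i,x_i,y_i)$ for tuples from
$R\cap X_m^3$. Then $x$ is an integer. If all $v_i$ are equal, then $y=vx$ and
$v>0$, so $xy\ge0$. Otherwise $\sum_{i\geq1}\alpha_i(v_i-v_0)\ne0$, so
$v=v_0+\sum_{i\geq1} a_i(v_i-v_0)$ has absolute value greater than $1$ for
large $M$. There are only finitely many choices of tuples. Hence $(0;a)$ is an
$m$-spread operation for large $M$, and Proposition~\ref{prop:tract} applies.

Now consider the $m$-operations of the template with $T$ on both sides. Let
$a^+$ be the sum of the positive entries of $a$. If $p,p'\in T\cap X_m^3$, then
using $p'$ at the positive entries and $p$ elsewhere gives
\begin{equation}\label{eq:ray}
p+a^+(p'-p)\in T .
\end{equation}
We claim that there is a bound on $a^+$ that holds for all $m$-operations with
$m$ sufficiently large.

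Suppose that $T$ meets the line $L_v=\{(v,x,vx)\mid x\in\Q\}$ in a finite set
for some rational $0<v<1$. Then the claim follows from~\eqref{eq:ray} with
$p=(v,0,0)$ and $p'=(v,1,v)$. Otherwise, write $T$ as a finite union of cells,
each given by linear equations and strict inequalities. Some cell contains two
points of $L_v$ and two points of $L_{v'}$, for distinct $v,v'$ between $0$ and
$1$. These lines are skew, so the cell lies in no plane and is open. It
therefore contains points $p=(v,x,y)$ and $p'=(v,x+\varepsilon,y-\varepsilon)$
with $\varepsilon>0$. From~\eqref{eq:ray} and $T\subseteq S$ we get
$(x+a^+\varepsilon)(y-a^+\varepsilon)\ge0$, which bounds $a^+$. This proves the
claim.

It follows that $\|a\|=2a^+-1$ is bounded. On the other hand, some $a_i$ is
positive. Using $(\frac12,1,\frac12)$ in position $i$ and $(\frac12,0,0)$
elsewhere, we obtain a tuple of $S$ with second entry $a_i$. Hence $\mu\ge1$.
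So (S1) fails for every $m$-operation when $m$ is large, and
Proposition~\ref{prop:hard} applies.
\end{proof}

\section{Concluding Remarks}\label{sect:conc}

Over $(\Q;+)$, the zero assignment and the Horn algorithm remain the only
sources of tractability under first-order relaxations that keep addition exact,
unless P${}={}$NP. The reason is no longer a dichotomy for definability.
Several questions are left open.

Theorem~\ref{thm:seth} determines the best lower bound that holds for
\emph{all} pairs of index $s$. It does not determine the optimal base for an
individual pair, which depends on more than the index. It also allows arbitrary
Horn clauses in the input, and we do not know the optimal base when only linear
equations accompany the $k$ constraints.

The index can be computed from quantifier-free definitions, since it depends
only on finitely many patterns. We do not know whether the criterion in
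Theorem~\ref{thm:semilinear} is decidable.

Both Sections~\ref{sect:tract} and~\ref{sect:hard} work with affine operations,
and it is the exact relation $F$ that restricts us to them. Every finite
relation is semilinear, so a classification without $F$ would include all
promise CSPs with finite templates. A more modest step would be to relax $F$ to
a finite union of hyperplanes in the setting of Theorem~\ref{thm:q}. For
relaxed templates that are definable from the order alone, the classification
problem has been raised by Mottet~\cite{Mottet}.

\end{document}
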